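# Phase Locking and Exact Convergence Rates of Switching Differentiators in Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park estimates higher derivatives by connecting first-order switching differentiators in series. We ask how the chattering of one stage acts on the next. We assume ideal relays, a noise-free signal whose derivatives of order at least two are bounded, and the usual RISE condition on the relay gains. Let $k_j$ be the damping gain of stage $j$ out of $n$. If $k_j\ge(4(n-j)+5)k_1/6$ for $j\ge2$, and the first stage does not start with zero error, then all relays lock to the first one and every estimate converges with exponent exactly $k_1/3$. None of these thresholds can be lowered, because successive stages can resonate. For equal gains and an affine signal, the third estimate loses at least half of this exponent from almost every initial state.

## I. Introduction

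On-line differentiators are used in observers, output feedback and fault detection. Sliding-mode differentiators [2] converge in finite time by means of fractional powers. The switching differentiator (SD) of Park [1] uses only one linear term and one relay, and higher derivatives are obtained by connecting copies in series. Convergence of this connection is expected in [1], but not proved. The one-stage analysis cannot simply be repeated, since each later stage receives a sawtooth with no bounded second derivative.

A single SD has the error equation of RISE (robust integral of the sign of the error) control. Its convergence condition comes from [3], and exponential bounds are given in [4]. The decaying oscillation of autonomous relay systems of relative degree two, including the factor $1/3$ in its exponent, is classical [5], [6]. It is also classical that a triangular dither averages a relay into a saturation; see [7] for rigorous results with a prescribed dither.

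The closest work is that of Patil [8], which couples two RISE loops. It replaces the downstream relay by a saturation whose width shrinks with the upstream error, and proves exponential convergence under sufficient gain conditions. Our proof uses the same type of saturation and piecewise quadratic potential, together with classical averaging of the action [9]. To our knowledge, neither the switching pattern nor the exact rates of a series connection have been determined.

In this paper we show that the sawtooth of the first stage can serve as a pulse-width-modulation carrier for all later stages. Under the assumptions stated below, we prove global locking for any number of stages and find the necessary and sufficient damping for the whole series to keep the rate of its first stage. We also find that an SD can converge faster when fed with a chattering estimate than when fed with the exact derivative.

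## II. Main Result

### A. Switching Differentiator

For $i=1,\dots,n$, with positive gains and $\sigma_0=a$, consider
$$
\dot\alpha_i=k_ie_i+\sigma_i,\qquad \dot\sigma_i=L_iu_i,\qquad u_i\in\operatorname{sgn}(e_i),\qquad e_i=\sigma_{i-1}-\alpha_i. \tag{1}
$$
Here $\operatorname{sgn}(0)=[-1,1]$, and solutions are locally absolutely continuous. The estimate of $a^{(i)}$ is $\sigma_i$, and its *exponent* is
$$
\chi_i=-\limsup_{t\to\infty}t^{-1}\log|\sigma_i(t)-a^{(i)}(t)|.
$$
A solution is *nontrivial* if $(\alpha_1,\sigma_1)(0)\ne(a,\dot a)(0)$. The following is assumed throughout.

**Assumption A.** The signal $a$ is smooth, $D_j=\sup_{t\ge0}|a^{(j)}|$ is finite for all $j\ge2$, and $L_i>D_{i+1}+D_{i+2}/k_i$ for all $i$.

The first stage obeys
$$
\ddot e_1+k_1\dot e_1+L_1u_1=\ddot a. \tag{2}
$$
Note that the hypothesis $L_1>D_2$ of [1, Theorem 1] is not enough for convergence. Let $e$ be a small nonzero periodic solution of $\ddot e=-L_1\operatorname{sgn}e$, and take $\ddot a=k_1\dot e$. Then $e$ solves (2), and $\dot a-\sigma_1=\dot e+k_1e$ does not tend to zero.

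**Lemma 1.** *Every solution satisfies $e_i\to0$ and $\sigma_i-a^{(i)}\to0$. Along nontrivial solutions, each stage is uniquely determined, forward and backward, by its input and its state at one time.*

*Proof.* Suppose that $\varepsilon=\sigma_{i-1}-a^{(i-1)}\to0$, as holds for $i=1$. Put $x=a^{(i-1)}-\alpha_i$, $y=a^{(i)}-\sigma_i$ and $d=a^{(i+1)}$. Dropping the index,
$$
\dot x=y-k(x+\varepsilon),\qquad \dot y=d-Lu,\qquad u\in\operatorname{sgn}(x+\varepsilon).
$$
The variable $r=y-kx$ satisfies $\dot r=-kr+O(1)$, so it is bounded. Hence $u=\operatorname{sgn}y$ for large $|y|$, and $x,y$ are bounded.

Any sequence of time shifts tending to infinity has a subsequence converging to a bounded solution on $\mathbb R$, with $\varepsilon=0$ and the same bounds on $d,\dot d$. Along it, $V=y^2/2+L|x|-dx$ satisfies
$$
\dot V=-k(L|x|-dx)-\dot d\,x\le-c|x|,\qquad c>0.
$$
Thus $x$ is integrable. Since $x$ and $\dot x$ are Lipschitz, $V(-\infty)=0$, so the limit solution is zero. This proves convergence by induction.

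For (2), the function $H=\dot e_1^2/2+L_1|e_1|-\ddot a\,e_1$ satisfies $|\dot H|\le CH$. So the origin is neither reached nor left, and all other zeros are transversal. This gives uniqueness and a piecewise constant $u_1$. Wherever $u_{i-1}$ is constant, $\ddot e_i+k_i\dot e_i+L_iu_i=0$, and the same argument applies to stage $i$. ∎

Let $\mathcal S$ be the class of smooth functions $F(t,v)$, defined for $t\ge0$ and small $v\ge0$, that are bounded together with all their derivatives. For a nontrivial solution, let $\tau_m$ be the successive zeros of $e_1$ at which $v_m=\dot e_1(\tau_m)>0$.

We usually omit $m$. Functions of $(t,v)$ are evaluated at $(\tau_m,v_m)$, a superscript $+$ denotes the value at $m+1$, and $\Delta F=F^+-F$. Put $\Theta=4L_1/(L_1^2-\ddot a^2)$.

**Lemma 2.** *For large $m$, the relay $u_1$ equals $1$ for a time $vP$ after $\tau_m$, and then $-1$ for a time $vQ$. Here $P,Q\in\mathcal S$, with values $\frac\Theta2(1\pm\ddot a/L_1)$ at $v=0$. Moreover $\Delta v\in v^2\mathcal S$ and, for some $C>0$,*
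$$
v_m=(C+o(1))\,(L_1^2-\ddot a(\tau_m)^2)^{1/3}e^{-k_1\tau_m/3}. \tag{3}
$$

*Proof.* By Lemma 1 the relay term eventually dominates in (2), so $e_1$ consists of short arcs of alternating sign, and $\tau_m\to\infty$. Consider an arc starting at time $t$ with speed $v$, and let $g=L_1\mp\ddot a$ according to its sign. For $s=O(v)$,
$$
|e_1(t+s)|=vs-\tfrac12(g+k_1v)s^2+\tfrac16(k_1g-\dot g)s^3+O(v^4).
$$
Put $s=v\theta$ and divide by $v^2\theta$. The implicit function theorem gives an arc length $p\in 2v/g+v^2\mathcal S$. The final speed lies in $v+v^2\mathcal S$ and equals $v[1-(k_1-\dot g/g)p/3+O(v^2)]$. Combining two arcs,
$$
\Delta\log v=-\tfrac{k_1}3\Delta\tau+\tfrac13\Delta\log(L_1^2-\ddot a^2)+O(v^2).
$$
Since $\Delta\tau\asymp v\to0$, the speed decays exponentially in $\tau$. Therefore $\sum v_m^2<\infty$, and (3) follows. ∎

In particular $\sigma_1-\dot a=O(v)$ and $\chi_1=k_1/3$. We also have $\Delta(v^j\mathcal S)\subset v^{j+1}\mathcal S$ for integers $j\ge0$.

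### B. Higher-Order Differentiator

Put $\lambda_1=k_1/3$ and
$$
\lambda_i=\min\Big\{\frac{k_1}3,\ \min_{2\le j\le i}\Big(\frac{k_j}2-\frac{k_1}{12}-(i-j)\frac{k_1}3\Big)\Big\}.
$$
Thus $\lambda_n=k_1/3$ exactly when
$$
k_j\ge\frac{4(n-j)+5}{6}\,k_1,\qquad j=2,\dots,n. \tag{4}
$$

**Theorem 1.** *Let Assumption A hold and let $\lambda_n>k_1/6$. Every nontrivial solution has the following properties.*

*(a) Eventually each $u_i$, $i\ge2$, switches exactly once between consecutive switches of $u_{i-1}$. There is $C>0$, common to all stages, such that a maximal interval starting at $t$ on which $u_i=\pm1$ has length*
$$
C\,(L_1^2-\ddot a(t)^2)^{-2/3}e^{-k_1t/3}\big(1\pm a^{(i+1)}(t)/L_i+o(1)\big).
$$

*(b) $\lambda_i\le\chi_i\le k_1/3$ for all $i$.*

*(c) If all inequalities (4) are strict, then for all $i$*
$$
0<\limsup_{t\to\infty}e^{k_1t/3}|\sigma_i(t)-a^{(i)}(t)|<\infty .
$$

*Proof.* Define
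$$
\kappa_i=\frac{3k_i}{2k_1}-\frac34,\qquad \nu_1=\infty,\qquad \nu_i=\min\{\nu_{i-1}-1,\kappa_i\}.
$$
Then $\lambda_i=\frac{k_1}3\min\{1,\nu_i+\frac12\}$, and the hypothesis says that $\nu_n>0$.

Call stage $i$ *regular of order $\nu>0$* if, for large $m$, there are times $t_m=\tau_m+O(v_m)$ with these properties:

- Between $t_m$ and $t_{m+1}$, the relay $u_i$ equals $1$ for a time $vP$ and then $-1$ for a time $vQ$.
- $(P,Q)=(\hat P,\hat Q)+O(v^\nu)$, where $\hat P,\hat Q\in\mathcal S$ take the values $P_*,Q_*=\frac\Theta2(1\pm a^{(i+1)}/L_i)$ at $v=0$.

Stage 1 is regular of every order. Suppose that stage $i-1$ is regular of order $\nu>1$ and that $k_i>k_1/2$. We show that, whenever $0<\nu'<\min\{\nu-1,\kappa_i\}$, stage $i$ is regular of order $\nu'$, its switches interlace with those of stage $i-1$, and
$$
\sigma_i-a^{(i)}=O(v+v^{\nu'+1/2}). \tag{5}
$$
The theorem then follows by induction. For the lower bounds on the error, observe that $\sigma_i-a^{(i)}$ grows at rate at least $L_i-D_{i+1}$ while $u_i=1$, and so changes by at least $cv$ in every period.

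From now on $t_m,P,Q$ belong to stage $i-1$. We drop the index $i$ and put $M=L_{i-1}$, $f=a^{(i)}$ and $d=a^{(i+1)}$. Then $\sup|f|<M$, $\sup|d|<L$, and
$$
\dot e=Mu_{i-1}-\sigma-ke,\qquad \dot\sigma=Lu. \tag{6}
$$

**Step 1: energy and action.** Put
$$
p=vP,\quad q=vQ,\quad T=p+q,\quad \mu=M(p-q)/T,\quad A=Mpq/T.
$$
Let $r(s)$ rise linearly from $-A$ to $A$ on $[0,p]$ and fall back on $[p,T]$. Then $M\int_{t_m}^{t_m+s}u_{i-1}=\mu s+r(s)+A$.

Hats denote the same quantities formed with $\hat P,\hat Q$. Let $\tilde f=\hat\mu+\Delta\hat A/\hat T\in f+v\mathcal S$. Since $\nu>1$,
$$
T\mu+\Delta A=T\tilde f+o(v^2),\qquad \Delta\tilde f=Td+O(v^2).
$$
For $x=e(t_m)+A$ and $y=\tilde f-\sigma(t_m)$, integration of (6) gives
$$
\begin{aligned}
\Delta x&=Ty-L\int_0^T(T-s)u\,ds-k\int_0^Te\,ds+o(v^2),\\
\Delta y&=Td-L\int_0^Tu\,ds+O(v^2).
\end{aligned}\tag{7}
$$

Let $X=\operatorname{sat}(x/A)$, the value of $x/A$ clipped to $[-1,1]$, and let
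$$
U(x,A,d)=\begin{cases}(Lx-Ad)^2/(2LA),&|x|<A,\\ L|x|-dx-A(L^2-d^2)/(2L),&|x|\ge A.\end{cases}
$$
Then $U_x=LX-d$. Put $E=y^2/2+U$. By Lemma 1, $E_m\to0$.

Let $I(E,A,d)$ be the area enclosed by the orbit of energy $E$ of the frozen system $\dot x=y$, $\dot y=-U_x$, and let $\Pi$ be its period. From $I=2\int\sqrt{2(E-U)_+}\,dx$ we obtain $I\asymp E\sqrt{E+A}$ and
$$
I_E=\Pi,\quad I_A=-\oint U_A\,dt,\quad I_d=-\oint U_d\,dt,\quad I=\oint y^2dt=\oint xU_x\,dt. \tag{8}
$$
For $E>0$ these quantities are continuous up to $A=0$. Also, $I$ is homogeneous of degree $3/2$ in $(E,A)$.

**Step 2: capture.** Fix $h\in(0,1)$. When $E_m\ge hv_m$, let $m'$ be the first index with $t_{m'}-t_m\ge\Pi_m$. We claim that, as $m\to\infty$ through such indices,
$$
\log(I_{m'}/I_m)=(-k+o(1))(t_{m'}-t_m),\qquad \max_{m\le l\le m'}|I_l/I_m-1|\to0. \tag{9}
$$

Write $\mathcal E=E_m$, so that $\Pi_m\asymp\sqrt{\mathcal E}$. Consider the periods in a time window of length $O(\sqrt{\mathcal E})$ after $t_m$, for as long as $E\le2\mathcal E$. There $x,T=O(\mathcal E)$, $y=O(\sqrt{\mathcal E})$, and within a period
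$$
e=x+r(s)+ys+O(T\mathcal E).
$$
The slopes of $r$ are bounded away from zero. Hence $u=\operatorname{sgn}(x+r+ys)$ outside a set of measure $O(T\mathcal E)$. With $\phi(x)=T^{-2}\int_0^Ts\operatorname{sgn}(x+r)\,ds$, it follows that
$$
\int_0^Tu\,ds=TX+O(T\sqrt{\mathcal E}),\qquad \int_0^Tsu\,ds=T^2\phi+O(T^2\sqrt{\mathcal E}).
$$
Thus (7) becomes
$$
\Delta x=Ty-kTx-LT^2(X-\phi)+o(T\mathcal E),\qquad \Delta y=-TU_x+O(T\sqrt{\mathcal E}). \tag{10}
$$
We have $U_{xx}=O(1/T)$, $U_A=O(1)$, $U_d=O(\mathcal E)$ and $\Delta A=O(T^2)$. Therefore $\Delta E=O(T\mathcal E)$, and $E=(1+o(1))\mathcal E$ on the whole window. This proves the second part of (9).

Call a period *ordinary* if $\big||x|-A\big|>KT\sqrt{\mathcal E}$, with $K$ a large constant. For $|x|<A$, the zeros of $x+r$ are $s_1=p(1-X)/2$ and $s_2=p+q(1+X)/2$, and $T^2\phi'=(ps_1+qs_2)/A$. In an ordinary period, the term $ys$ moves these zeros by $-yps_1/(2A)$ and $yqs_2/(2A)$, up to $O(T\mathcal E)$. In an ordinary period with $|x|>A$ there are no zeros, and $\phi'=0$. In both cases
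$$
\Delta y=-TU_x-LT^2y\phi'+O(T\mathcal E).
$$
Expand $E$ to second order in $(x,y)$ and to first order in $(A,d)$. With $\psi=L(X/2-\phi)+d/2$, ordinary periods satisfy
$$
\Delta E=-kTxU_x+T^2(y^2\psi'-U_x\psi)+U_A\Delta A+U_d\Delta d+o(T\mathcal E). \tag{11}
$$

It suffices to prove (9) along a subsequence of any given sequence of indices. We may thus suppose that
$$
A/\mathcal E\to\bar A\ge0,\quad d\to\bar d,\quad \Delta A/(T\mathcal E)\to A_1,\quad \Delta d/T\to d_1,
$$
and that $P,Q$ converge. By regularity of order $\nu>1$, these limits hold uniformly on the window.

Divide $x$ by $\mathcal E$, and divide $y$ and time by $\sqrt{\mathcal E}$. By (10), a further subsequence of the interpolated trajectories converges to the frozen orbit with parameters $(1,\bar A,\bar d)$. This includes the case $\bar A=0$, where the orbit crosses $x=0$ transversally. The orbit spends zero time on $|x|=\bar A$, so the periods that are not ordinary contribute $o(\mathcal E^{3/2})$ to $E_{m'}-E_m$.

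Divided by $T\mathcal E$, the terms of (11) are bounded and converge locally uniformly off $|x|=\bar A$. Their sums therefore converge, after scaling, to integrals around the orbit. The term $y^2\psi'-U_x\psi$ is the derivative of $y\psi$ along the orbit and contributes nothing. (If $\bar A=0$, its coefficient $T/\mathcal E$ tends to zero.) By (8), evaluated at $(1,\bar A,\bar d)$,
$$
E_{m'}-E_m=\mathcal E^{3/2}(-kI-A_1I_A-d_1I_d+o(1)).
$$
Meanwhile $A/\mathcal E$ and $d$ change by $\sqrt{\mathcal E}(\Pi A_1+o(1))$ and $\sqrt{\mathcal E}(\Pi d_1+o(1))$. Since $I_E=\Pi$, the terms in $A_1,d_1$ cancel in the change of $I$. Its relative change is $(-k\Pi+o(1))\sqrt{\mathcal E}$, which proves (9).

Now consider
$$
B_m=I_me^{k_1t_m/2}\asymp (E/v)\sqrt{1+E/v}.
$$
If $E_m\ge hv_m$, then (9) and $k>k_1/2$ give $B_{m'}\le e^{-c(t_{m'}-t_m)}B_m$, with $B\le2B_m$ in between. If $E_m<hv_m$, then (7) gives $\Delta E=O(v^{3/2})$, so $E^+<2hv^+$. Hence $\limsup B_m\le Ch$ with $C$ independent of $h$. We conclude that $E=o(v)$.

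Put $z=e(t_m)/v$, and write $\sigma$ for $\sigma(t_m)$ in the recursions below. We have proved
$$
z=z_*+o(1),\quad \sigma=f+o(\sqrt v),\quad (P,Q)=(P_*,Q_*)+o(1),\quad P+Q=\Theta+o(\sqrt v), \tag{12}
$$
where $z_*=-\Theta(M^2-f^2)(1-d/L)/(4M)$.

**Step 3: the locked map.** In the time $s=(t-t_m)/v$, equation (6) reads $z'=Mu_{i-1}-\sigma-kvz$, $\sigma'=vLu$. For data near $(z_*,f,P_*,Q_*)$ and small $v$, there are exactly two zeros in a period, $S_1\in(0,P)$ and $S_2\in(P,P+Q)$. They are transversal, stay uniformly away from the endpoints, and depend smoothly on $(z,\sigma,P,Q,v)$. Moreover $S_1$ does not depend on $P,Q$. At $v=0$,
$$
S_1=-\frac z{M-\sigma},\qquad S_2=P+\frac{z+(M-\sigma)P}{M+\sigma}. \tag{13}
$$
The period map is
$$
\frac{v^+}{v}z^+=z+M(P-Q)-\sigma(P+Q)+vF,\qquad \sigma^+=\sigma+vLG, \tag{14}
$$
with the smooth functions
$$
G=\int_0^{P+Q}u\,ds,\qquad F=-\int_0^{P+Q}\big[L(P+Q-s)u+kz(s)\big]ds.
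$$
At $v=0$ we have $G_\sigma=-\partial_z\int su\,ds$, and therefore
$$
LG_z=\frac{4LM}{M^2-\sigma^2},\qquad F_z+LG_\sigma+(P+Q)LG_z=-k(P+Q). \tag{15}
$$
Put $\Gamma=4LM/(M^2-f^2)$.

We construct an approximate solution $\hat z,\hat\sigma\in\mathcal S$ of (14) with input $\hat P,\hat Q$. Let $R_1$ and $vR_2$ be the left sides minus the right sides. The choice $(z_*,f)$ gives $R_1,R_2\in v\mathcal S$. Suppose that $R_1,R_2\in v^j\mathcal S$.

- Replacing $\hat\sigma$ by $\hat\sigma-R_1/(\hat P+\hat Q)$ puts $R_1$ in $v^{j+1}\mathcal S$ and keeps $R_2$ in $v^j\mathcal S$.
- Then replacing $\hat z$ by $\hat z+R_2/\Gamma$ puts both in $v^{j+1}\mathcal S$.

After finitely many corrections both residuals are $O(v^\nu)$. The approximate solution still equals $(z_*,f)+O(v)$, so it satisfies (12).

**Step 4: attraction.** Compare two solutions of (14), possibly with different inputs, that both satisfy (12). Denote differences by $\delta$, and put
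$$
\ell=\sqrt{v\Gamma/\Theta},\quad \vartheta=\sqrt{v\Gamma\Theta},\quad \zeta=\begin{pmatrix}\delta z\\ \delta\sigma/\ell\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
On the segment between the two solutions, (15) gives $LG_z=\Gamma+o(\sqrt v)$. The mean value formula yields
$$
\zeta^+=\big(\mathrm{Id}+\vartheta J+v\operatorname{diag}(c_1,c_2)+o(v)\big)\zeta+b, \tag{16}
$$
$$
b=\big((M-f)\delta P-(M+f)\delta Q,\ 0\big)^{\mathsf T}+o(|\delta P|+|\delta Q|).
$$
Here $c_1,c_2\in\mathcal S$ depend only on $t$. They are defined, up to $O(v^2)$, by $vc_1=vF_z-\Delta\log v$ and $vc_2=vLG_\sigma-\Delta\log\ell$ at $(z_*,f,P_*,Q_*,0)$. By (15),
$$
\vartheta^2+v(c_1+c_2)=-k\Delta\tau-\Delta\log(v\ell)+O(v^2).
$$

Suppose first that $b=0$. Then
$$
\begin{aligned}
|\zeta^+|^2&=(1+\vartheta^2)|\zeta|^2+2v(c_1\zeta_1^2+c_2\zeta_2^2)+o(v)|\zeta|^2,\\
\Delta(\zeta_1\zeta_2)&=\vartheta(\zeta_1^2-\zeta_2^2)+O(v)|\zeta|^2.
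\end{aligned}
$$
So the form $N=|\zeta|^2-(v/\vartheta)(c_1-c_2)\zeta_1\zeta_2\sim|\zeta|^2$ satisfies
$$
N^+=(1+\vartheta^2+v(c_1+c_2)+o(v))N.
$$
That is, $\Delta\log(v\ell e^{k\tau}N)=o(\Delta\tau)$, uniformly in $\zeta\neq0$. Since $v\ell\asymp e^{-k_1\tau/2}$, every nonzero solution of the homogeneous recursion has
$$
|\zeta|=v^{\kappa_i+o(1)}. \tag{17}
$$
Its transition matrix from $l$ to $m$ is $O((v_m/v_l)^{\kappa})$ for each $\kappa<\kappa_i$.

Now compare the true solution with the approximate one. Including the residuals, $b=O(v^\nu)=O(v^{\nu-1}\Delta\tau)$. Variation of constants gives $\zeta=O(v^{\nu'})$. Since $\sigma$ moves by $O(v)$ within a period, (5) follows.

The switching data of stage $i$ are
$$
t_m'=t_m+vS_1,\qquad P'=S_2-S_1,\qquad Q'=P+Q-S_2+\frac{v^+}{v}S_1^+. \tag{18}
$$
Thus $P',Q'\in\mathcal S+O(v^{\nu'})$, and by (13) their leading terms are $\frac\Theta2(1\pm d/L)$. Stage $i$ is regular of order $\nu'$. ∎

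Note that (14) also gives $\Delta z=o(\sqrt v)$ and $\Delta\sigma=O(v)$. Hence, by (13) and (18),
$$
P'+Q'=\Theta+o(\sqrt v), \tag{19}
$$
however small $\nu'$ is.

### C. Sharpness of the Gain Condition

Each locked stage is an oscillator with frequency of order $v^{-1/2}$. The proof above allows the loss of one factor $v$ whenever such an oscillation passes to the next stage. We now show that this loss does occur.

**Theorem 2.** *Let $n\ge2$, $\ddot a\equiv0$ and $L_1=\dots=L_n=L$. For almost every initial state:*

*(a) if $\lambda_n>k_1/6$, then $\chi_n=\lambda_n$;*

*(b) if $\lambda_{n-1}=k_1/3$ and $\lambda_n\le k_1/6$, then $\chi_n\le k_1/6$.*

*For $n=2$, part (a) holds for all $a,L_1,L_2$ satisfying Assumption A.*

*Proof.* The case $\lambda_n=k_1/3$ follows from Theorem 1, so assume $\nu_n<1/2$. Call a nontrivial solution *fast* if $\chi_n>\max\{\lambda_n,k_1/6\}$. A fast solution satisfies
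$$
\sigma_n-a^{(n)}=O(v^{1/2+\beta})\quad\text{for some }\beta\text{ with }\max\{\nu_n,0\}<\beta<\tfrac12. \tag{20}
$$
Choose $j\ge2$ with $\nu_n=\kappa_j-(n-j)$. We show that two fast solutions that agree in stages $1,\dots,j-1$ also agree in stage $j$. Uniqueness implies continuous dependence, so the fast initial states form a Borel set. Fubini's theorem then shows that this set is null.

**Step 1: fast solutions satisfy (12) in stages $2,\dots,n$.** Only stage $n$ in case (b) is not covered by the proof of Theorem 1. Here $P_*=Q_*=2/L$ and $z_*=-1$. In view of (19) and (20), it remains to show that $z\to-1$.

Suppose that $z_m\ge-1+h$ infinitely often, with $0<h<1$. Consider the window of length $v_m^{(1+\beta)/2}$ after $t_m$. Stage $n-1$ is regular of order $1/2-\beta/4$. Hence in each period of this window, $W(t)=L\int_{t_m}^tu_{n-1}$ is within $o(v_m)$ of a triangle between $0$ and $2v_m$. By (6) and (20),
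$$
e(t)=e^{-k(t-t_m)}e(t_m)+W(t)+o(v_m)\ge(h-1)v_m+W(t)-o(v_m).
$$
The mean of $u_n$ on the window is therefore at least $h-o(1)$. So $\sigma_n$ grows by at least $cv_m^{(1+\beta)/2}$, contradicting (20). The case $z_m\le-1-h$ is symmetric.

**Step 2: coupling.** Take two fast solutions that agree before stage $j$ and differ in stage $j$. Let $\zeta^i$ be their difference in stage $i$, as in (16). By backward uniqueness and (17), $|\zeta^j|=v^{\kappa_j+o(1)}$.

All stages have the same angle $\vartheta=4\sqrt{v/L}$, and their coefficients $c_1,c_2$ are constant. From (13), (16) and (18),
$$
(\delta P',\delta Q')=\frac2L(\delta z,-\delta z)+o(|\zeta|)+O(|\delta P|+|\delta Q|).
$$
By induction, the forcing of stage $i>j$ is
$$
b^i=\operatorname{diag}(4,0)\,\zeta^{i-1}+o(|\zeta^{i-1}|)+O\Big(\sum_{j\le l\le i-2}|\zeta^l|\Big).
$$
Put $w^i=v^{i-j}\zeta^i$ and $w=(w^j,\dots,w^n)$. Then
$$
w^+=(\mathrm{Id}+\vartheta\mathbf J+v\mathbf C+o(v))\,w, \tag{21}
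$$
where $\mathbf J=\operatorname{diag}(J,\dots,J)$. The matrix $\mathbf C$ is constant and block lower bidiagonal, with subdiagonal blocks $\operatorname{diag}(4,0)$.

**Step 3: resonance.** Write $\mathbf C_\pm=(\mathbf C\mp\mathbf J\mathbf C\mathbf J)/2$. Then $\mathbf C_+$ commutes with $\mathbf J$ and has subdiagonal blocks $2\,\mathrm{Id}$, while $\mathbf C_-$ anticommutes with $\mathbf J$. The substitution
$$
w_m=\Big(\mathrm{Id}+\frac{v_m}{2\vartheta_m}\mathbf J\mathbf C_-\Big)\exp\Big(\mathbf J\sum_{l<m}\vartheta_l\Big)\omega_m
$$
turns (21) into
$$
\Delta\omega=v\big(\mathbf C_++(8/L)\,\mathrm{Id}+o(1)\big)\omega .
$$

Suppose that $|\omega^n|/|\omega|\to0$. Use $\sum v_l$ as time. Normalized time shifts of $\omega$ then have a subsequence converging to a nonzero solution of $\omega'=(\mathbf C_++(8/L)\mathrm{Id})\omega$ whose last block vanishes identically. The subdiagonal blocks force all other blocks to vanish in turn, a contradiction. Hence $|w^n|\ge c|w|$ for infinitely many $m$.

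By (21), $w^+=(e^{\vartheta\mathbf J}+O(v))w$. Within $O(v^{-1/2})$ periods after each such $m$, the vector $w$ makes a half turn, with relative error $o(1)$. So the second component of $w^n$ has size at least $c|w|/2$ infinitely often. At these indices
$$
|\zeta_2^n|\ge\tfrac c2\,v^{j-n}|\zeta^j|=v^{\nu_n+o(1)}.
$$
But (20) gives $\zeta_2^n=O(v^\beta)$ with $\beta>\nu_n$, a contradiction.

For $n=2$ and a general signal, we have $w=\zeta^2$. Then (16), (17) and the half-turn argument suffice. ∎

**Corollary.** *Fix $k_1,\dots,k_n$. The equalities $\chi_1=\dots=\chi_n=k_1/3$ hold for all signals and relay gains satisfying Assumption A, and for all nontrivial solutions, if and only if (4) holds.*

*Proof.* Sufficiency is Theorem 1(b). If (4) fails, take the least $i$ with $\lambda_i<k_1/3$ and apply Theorem 2 to the first $i$ stages. ∎

## III. Examples

The values below follow from the theorems and do not come from simulation.

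### A. Equal Gains

The example in [1] has $a=2\sin t+3\cos3t$, four stages, and $k_i=L_i=3000$. Since $D_j\le2+3^{j+1}$, Assumption A holds. With ideal relays all four estimates converge, and nontrivial solutions have $\chi_1=\chi_2=1000$.

Condition (4) fails for $n=3$. With the same gains and an affine signal, Theorem 2(b) gives $\chi_3\le500$ for almost every initial state. We do not determine $\chi_3$ for the trigonometric signal.

### B. Tuned Gains

For $n=4$ and $k_1=3000$, the thresholds (4) are $6500$, $4500$ and $2500$. Take $(k_2,k_3,k_4)=(7000,5000,3000)$. For either signal and every nontrivial solution, the four relays lock and all four exponents equal $1000$. Raising $k_2,k_3,k_4$ or any $L_i$ further does not change these exponents.

### C. Estimated Versus Exact Input

A nontrivial SD with gain $k_2$ and the exact input $\dot a$ has exponent $k_2/3$, by Lemma 2. Feed it instead with the output of an SD with gain $k_1<2k_2$. Under Assumption A, for almost every initial state,
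$$
\chi_2=\min\{k_1/3,\ k_2/2-k_1/12\}.
$$
This exceeds $k_2/3$ whenever $k_2<k_1<2k_2$, so the chattering input gives faster convergence than the exact one. The maximum is $2k_2/5$, attained at $k_1=6k_2/5$. Between that value and $2k_2$, speeding up the first stage slows down the second.

## IV. Conclusion

For smooth noise-free signals and ideal relays under Assumption A, a series of switching differentiators converges globally. If $\lambda_n>k_1/6$, every nontrivial solution locks to the chattering of the first stage. The exponent $k_1/3$ is guaranteed for all stages exactly under (4), and equal damping gains meet this condition only for at most two stages. The exact exponents for $\lambda_n\le k_1/6$, and the effects of noise and sampling on the locking, are not determined here.
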